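# A Short Proof of Soundness for Approximate Partial Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Huang and Mitra over-approximate the bounded-time reach sets of a transition system by exploring one action sequence from each class of approximately equivalent sequences and placing a ball around its last state. We give a short, self-contained proof that their algorithm, with its radii unchanged, is sound. The proof has one lemma and needs no separate treatment of discrete variables. Its only hypothesis is that each action $a$ sends states at distance at most $v$ to states at distance at most $\beta_a(v)$. This holds for non-decreasing discrepancy functions $\beta_a$, is used tacitly in the original proof, and cannot be omitted. We also prove their precision theorem, for closed guards and a compact initial set covered by balls that meet it, by a direct limit argument that closes a gap in the original proof.

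## 1 Introduction

Concurrent actions can be scheduled in exponentially many orders. Partial order reduction explores only one of several orders that differ by exchanging commuting actions [6]. Actions on numerical data often commute only up to a small error $\varepsilon$. For this situation, Fan, Huang and Mitra [5] proposed to keep one representative order and to enlarge its last state to a ball that accounts for the others. Their main theorem is *soundness*: the balls contain every reachable state [5, Theorem 1]. Its companion is *precision*: the balls lie close to the reach set when the parameters are small [5, Theorem 2].

The original soundness proof follows the discrete and continuous parts of executions separately. It uses three preliminary propositions, an inductive lemma on inserting an action, a lemma with two cases on extending an execution, and a final induction with a two-part invariant [5, Propositions 1, 2, 4, Lemmas 1, 3, Theorem 1]. It also takes for granted a decomposition of equivalent action sequences.

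We reduce this to one lemma and an induction of a few lines. First, we put states with different discrete parts at infinite distance. Each hypothesis then becomes a single inequality, and the discrete half of the argument disappears. Second, we regard the radius as a function of a word and bound the error one swap at a time. One induction on words, with no reference to guards or to the algorithm, then justifies all the radii (Lemma 1). The missing decomposition is proved along the way. What remains is to check that no valid word loses its representative (Theorem 1).

Soundness requires the discrepancy bound to hold on balls, as it does for non-decreasing discrepancy functions. This is condition (D) below. It is used but not stated in [5], and the theorem is false without it (Appendix A.1).

We also prove precision, for closed guards and a compact initial set covered by balls that meet it (Theorem 2). The original proof relies on an intermediate claim that can fail for arbitrarily small parameters (Appendix A.2). Ours uses neither that claim nor Lemma 1.

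*Related work.* The algorithm, the radii and both theorems are due to Fan, Huang and Mitra [5]; see also Huang's thesis [8]. So is the idea of returning the last action to the end of a reordered sequence, which is built into their radius formula and which we retain. Our contribution to soundness is the removal of the machinery around that idea. We compare with the arXiv version of [5], and know of no later simplification.

The tools are standard. Infinite distances appear in Lawvere's treatment of metric spaces [9], and reasoning with equations that hold up to an error is developed in [10]. The decomposition (3) below is a form of cancellation in partially commutative monoids [3, 4]. Adding the errors of adjacent swaps is familiar for matrix products; see, for example, [2, Proposition 16 and Theorem 17]. Our limit argument is of the kind used for robustness of hybrid systems [1, 7]. No result from these works is assumed.

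## 2 Preliminaries

*Notations.* An *extended metric* $d$ on a set $Q$ is a metric that may take the value $\infty$. Topological notions refer to the ordinary metric $\min(d,1)$. For $0\le v<\infty$, let $\mathcal B_v(q)=\{p: d(p,q)\le v\}$ and $\mathcal B_v(S)=\bigcup_{q\in S}\mathcal B_v(q)$. We write $\beta^i$ for the $i$-fold iterate of a function $\beta$, with $\beta^0$ the identity. Empty sums are zero.

### 2.1 Transition systems

**Definition 1.** A *transition system* consists of an extended metric space $(Q,d)$ of states, an initial set $\Theta\subseteq Q$, and a finite set $A$ of actions. Each action $a$ has a map $q\mapsto q\cdot a$ defined on all of $Q$, and a set $\mathit{guard}(a)\subseteq Q$.

A *trace* is a word $\tau\in A^*$. Its length is $|\tau|$, and the empty trace is $\lambda$. The state $q\cdot\tau$ is obtained by applying the actions of $\tau$ from left to right, ignoring guards. The trace $\tau$ is *valid from* $x$ if $x\cdot\rho\in\mathit{guard}(a)$ for every prefix $\rho a$ of $\tau$. We put

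$$\mathsf{Reach}(\Theta,t)=\{x\cdot\tau : x\in\Theta,\ |\tau|=t,\ \tau\text{ is valid from }x\}.$$

In [5], a state $q$ has a discrete part $q.L$ and a real vector $q.X$. We include that model by setting

$$d(p,q)=\begin{cases}|p.X-q.X| & \text{if } p.L=q.L,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

The balls of this distance are exactly the neighborhoods used in [5].

### 2.2 Discrepancy functions

**Definition 2.** A *discrepancy function* for $a$ is a continuous function $\beta_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\beta_a(0)=0$ such that $d(p\cdot a,q\cdot a)\le\beta_a(d(p,q))$ whenever $d(p,q)<\infty$.

For the distance (1), this combines Assumption 1(ii) and Definition 2 of [5]. The algorithm evaluates $\beta_a$ at upper bounds for distances, so soundness needs the following form of the inequality, for all states $p,q$ and all $v\in\mathbb R_{\ge 0}$:

$$d(p,q)\le v\quad\Longrightarrow\quad d(p\cdot a,\,q\cdot a)\le\beta_a(v).\tag{D}$$

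Every non-decreasing discrepancy function satisfies (D). This includes the linear ones used in all the examples of [5].

## 3 Independent actions and equivalent traces

Fix parameters $\delta_0,\varepsilon\ge0$.

### 3.1 The radius of a trace

**Definition 3.** Distinct actions $a,b$ are *independent* if $d(q\cdot ab,\,q\cdot ba)\le\varepsilon$ for all $q\in Q$. A *swap* exchanges two adjacent independent actions in a trace. Traces $\sigma,\tau$ are *equivalent*, written $\sigma\equiv\tau$, if they are joined by a finite, possibly empty, sequence of swaps.

For the distance (1), these are the $\varepsilon$-independence and $\varepsilon$-equivalence of [5].

**Definition 4.** The *radius* $\delta(\tau)$ of a trace is given by $\delta(\lambda)=\delta_0$ and

$$\delta(\tau a)=\beta_a(\delta(\tau))+\sum_{i=0}^{m-1}\beta^i(\varepsilon),\tag{2}$$

where $\beta$ is the pointwise maximum of the $\beta_c$ over the actions $c$ in $\tau a$, and

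$$m=\max\{|\eta| : \phi a\eta\equiv\tau a \text{ for some } \phi,\ \text{and } a\text{ does not occur in }\eta\}.$$

In the notation of [5], $m=|\tau|-\mathit{eep}(\tau,a,\varepsilon)$, and the sum is $\gamma_{m-1}(\varepsilon)$ when $m>0$. Thus (2) is exactly the value returned by their subroutine *CompTed*, in both of its branches.

### 3.2 Effect of reordering a trace

**Lemma 1.** *Assume (D) for every action, and let $d(x,q_0)\le\delta_0$. If $\sigma\equiv\tau$, then $d(x\cdot\sigma,\,q_0\cdot\tau)\le\delta(\tau)$.*

*Proof.* We use induction on $\tau$. For the empty trace the claim is the hypothesis. Suppose it holds for $\tau$, and let $\sigma\equiv\tau a$. Then we can write

$$\sigma=\phi a\eta,\quad\text{where }\phi\eta\equiv\tau\text{ and every action in }\eta\text{ is independent of }a.\tag{3}$$

Indeed, $\tau a$ has this form, and every swap preserves it. A swap inside $\phi$ or inside $\eta$ is also a swap in $\phi\eta$. A swap involving the displayed $a$ leaves $\phi\eta$ unchanged, and can add to $\eta$ only an action independent of $a$.

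Take $m$ and $\beta$ as in (2). No action is independent of itself, so $a$ does not occur in $\eta$, and $|\eta|\le m$.

Now swap $a$ to the right through $\eta$. A swap with $i$ actions after it moves the last state by at most $\beta^i(\varepsilon)$: independence gives the bound $\varepsilon$ just after the swapped pair, and by (D) each later action turns a bound $v$ into the bound $\beta(v)$. The values of $i$ that occur are $|\eta|-1,\dots,0$, each once. Hence

$$
\begin{aligned}
d(x\cdot\sigma,\,q_0\cdot\tau a)
&\le d(x\cdot\phi a\eta,\,x\cdot\phi\eta a)+d(x\cdot\phi\eta a,\,q_0\cdot\tau a)\\
&\le\sum_{i=0}^{m-1}\beta^i(\varepsilon)+\beta_a(\delta(\tau))=\delta(\tau a).
\end{aligned}
$$

The second term is bounded by the induction hypothesis for $\phi\eta\equiv\tau$, followed by (D). ∎

*Example 1.* The bound can be attained. On $\mathbb R$, let $a$ be the map $y\mapsto2y+\varepsilon$ and $b$ the map $y\mapsto 2y$, with $\beta_a(v)=\beta_b(v)=2v$. These actions are independent. For $x=\delta_0$ and $q_0=0$,

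$$d(x\cdot ab^n,\,q_0\cdot b^na)=2^{n+1}\delta_0+(2^n-1)\varepsilon=\delta(b^na).$$

## 4 Reachability: soundness and precision

### 4.1 The algorithm

Fix a time horizon $T$ and a *$\delta_0$-cover* of $\Theta$, that is, a set $Q_0\subseteq Q$ with $\Theta\subseteq\mathcal B_{\delta_0}(Q_0)$. For $q_0\in Q_0$ and a trace $\tau$, put

$$\mathit{Ball}(q_0,\tau)=\mathcal B_{\delta(\tau)}(q_0\cdot\tau).$$

Algorithm 2 of [5] stores triples $\langle\tau,\,q_0\cdot\tau,\,\delta(\tau)\rangle$. Given $q_0$, the trace determines the other two entries, so we record only the trace.

> **Algorithm 1** (Fan, Huang and Mitra). For each $q_0\in Q_0$, set $R_0(q_0)=\{\lambda\}$. Then, for $t=0,\dots,T-1$:
>
> 1. Set $R_{t+1}(q_0)=\emptyset$.
> 2. Examine, in any order, the traces $\tau a$ such that $\tau\in R_t(q_0)$ and $\mathit{Ball}(q_0,\tau)$ meets $\mathit{guard}(a)$. Add each to $R_{t+1}(q_0)$ unless that set already contains an equivalent trace.
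>
> The output for time $t$ is $\displaystyle O_t=\bigcup_{q_0\in Q_0}\ \bigcup_{\tau\in R_t(q_0)}\mathit{Ball}(q_0,\tau)$.

### 4.2 Correctness

**Theorem 1 (Soundness).** *Suppose the functions $\beta_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ satisfy (D). For all $\delta_0,\varepsilon\ge0$, every $\delta_0$-cover and every order of examination,*

$$\mathsf{Reach}(\Theta,t)\subseteq O_t\qquad(t=0,\dots,T).$$

*Proof.* Let $x\in\Theta$, and choose $q_0\in Q_0$ with $d(x,q_0)\le\delta_0$. By Lemma 1, it is enough to show that every trace of length $t\le T$ that is valid from $x$ is equivalent to a member of $R_t(q_0)$.

This holds for $t=0$. Let $\sigma a$ be valid from $x$ with $|\sigma|=t<T$. By induction, $\sigma\equiv\tau$ for some $\tau\in R_t(q_0)$. The state $x\cdot\sigma$ lies in $\mathit{guard}(a)$ by validity, and in $\mathit{Ball}(q_0,\tau)$ by Lemma 1. So $\tau a$ is examined, and $R_{t+1}(q_0)$ contains a trace equivalent to $\tau a\equiv\sigma a$. ∎

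With the distance (1), this is Theorem 1 of [5]. Independence was used only at states $x\cdot\rho$ with $x\in\Theta$. It therefore suffices to check it on a set that contains $\Theta$ and is preserved by all the action maps, as is done in the consensus example of [5].

For precision we use the standing assumptions of [5] that $\Theta$ is compact and guards are closed. We also require each ball of the cover to meet $\Theta$, as happens when $Q_0\subseteq\Theta$. Some such convention is needed, since a superfluous distant ball would spoil precision at time $0$. Condition (D) is not required.

**Theorem 2 (Precision).** *Suppose the $\beta_a$ are discrepancy functions, $\Theta$ is compact and all guards are closed. For every $T$ and $r>0$ there is $s>0$ such that, for all $\delta_0,\varepsilon\in[0,s]$, every $\delta_0$-cover whose balls all meet $\Theta$, and every order of examination,*

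$$O_t\subseteq\mathcal B_r(\mathsf{Reach}(\Theta,t))\qquad(t=0,\dots,T).$$

*Proof.* Suppose not. Then for each $n\ge1$, some run with $\delta_0,\varepsilon\le1/n$ stores a trace $\tau_n$ for a center $p_n$ of its cover, and there is a point

$$y_n\in\mathit{Ball}_n(p_n,\tau_n)\setminus\mathcal B_r(\mathsf{Reach}(\Theta,|\tau_n|)).$$

Here $\mathit{Ball}_n$ uses the parameters of the $n$-th run. There are finitely many traces of length at most $T$, and $p_n$ is within $1/n$ of the compact set $\Theta$. Passing to a subsequence, we may assume that $\tau_n=\tau$ is constant and $p_n\to x\in\Theta$.

Let $\rho$ be a prefix of $\tau$. Actions are continuous by Definition 2, so the center of $\mathit{Ball}_n(p_n,\rho)$ tends to $x\cdot\rho$. Its radius tends to $0$, by induction on $\rho$ in (2): each sum has at most $T$ terms, and all the functions involved are continuous and vanish at $0$. Hence any sequence of points $z_n\in\mathit{Ball}_n(p_n,\rho)$ converges to $x\cdot\rho$.

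A trace is stored only after all its nonempty prefixes have been examined. So for each prefix $\rho a$ of $\tau$ we can choose the points $z_n$ in $\mathit{guard}(a)$. This set is closed, so it contains $x\cdot\rho$. Thus $\tau$ is valid from $x$, and $y_n\to x\cdot\tau\in\mathsf{Reach}(\Theta,|\tau|)$. This contradicts the choice of $y_n$. ∎

## 5 Conclusion

Under condition (D), soundness of approximate partial order reduction follows from one estimate on words and the observation that every valid trace keeps a representative. The argument applies in any extended metric space. Precision has a separate explanation that does not involve independence: with closed guards and a compact initial set, a trace that passes the guard tests as the balls shrink to points is valid from some initial state.

## A Appendix

The two examples below concern the comparison with [5]. They are not used in the proofs.

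### A.1 Condition (D) cannot be omitted

Take a single, always enabled action $a$, with $\Theta=\mathcal B_v(q)$, $\delta_0=v$ and $Q_0=\{q\}$. Then $O_1=\mathcal B_{\beta_a(v)}(q\cdot a)$, and soundness at time $1$ is precisely (D) for this $q$ and $v$.

Definition 2 alone does not imply (D). On $\mathbb R$, let $a$ be the map $y\mapsto\sin y$. Then $\beta_a(v)=2|\sin(v/2)|$ is a discrepancy function, because

$$|\sin y-\sin z|=2\left|\cos\tfrac{y+z}{2}\right|\left|\sin\tfrac{y-z}{2}\right|.$$

With $q=0$ and $v=2\pi$ we get $O_1=\{0\}$, whereas $\mathsf{Reach}(\Theta,1)=[-1,1]$. The proof of Lemma 3 in [5] tacitly excludes this example when it replaces the argument of $\beta_a$ by an upper bound.

### A.2 A stored trace need not represent a valid one

The proof of Theorem 2 in [5] uses the claim that each trace stored for $q_0$ is equivalent to a trace that is valid from some state of $\mathcal B_{\delta_0}(q_0)$. This can fail however small the parameters are.

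Let $Q=\mathbb R$ and $\Theta=[-1,1]$. Let $a$ and $b$ both act as the identity, with $\beta_a(v)=\beta_b(v)=2v$, $\mathit{guard}(a)=\mathbb R$ and $\mathit{guard}(b)=(-\infty,0]$. Take any $\varepsilon\ge0$, any $0<\delta_0\le1/2$, and a cover containing $q_0=2\delta_0$.

The initial ball $[\delta_0,3\delta_0]$ misses $\mathit{guard}(b)$, so $R_1(q_0)=\{a\}$. The next ball, $\mathit{Ball}(q_0,a)=[0,4\delta_0]$, meets $\mathit{guard}(b)$, so $ab\in R_2(q_0)$. Yet no trace containing $b$ is valid from any state of the initial ball. The trace $ab$ is valid from $0$, the limit of the centers as $\delta_0\to0$, and this is the state that our proof of Theorem 2 uses.
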